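# A Short Global Analysis of Oja's Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yan, Helmke, and Moore proved that every solution of Oja's learning equation converges exponentially to an equilibrium, and they determined when the limit spans the dominant eigenspace. This paper gives a short elementary proof of both results under the original hypotheses, including initial values of any rank and repeated eigenvalues. Three algebraic relations that hold initially are shown to hold at all times, and a trace identity turns them into exponential convergence. No Riccati equation, solution formula, singular value analysis, or gradient structure is needed. The same argument gives the limiting subspace for every initial value and an explicit rate.

## I. INTRODUCTION

A linear neural network can learn the principal components of its input if Hebbian growth of the weights is balanced by feedback. For $n$ inputs and $k$ neurons, the rule proposed by Oja [5], [6] has the averaged form

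$$\dot X=(I_n-XX^T)CX,\qquad X(0)=X_0\in\mathbb R^{n\times k},\tag{1}$$

where $X$ holds the weights and the symmetric matrix $C$ is the autocorrelation of the input. Oja conjectured that the columns of $X(t)$ become orthonormal and, for almost all $X_0$, come to span the dominant eigenspace of $C$.

Yan, Helmke, and Moore [10] settled both conjectures. Their main theorem [10, Theorem 3.1] asserts exponential convergence to an equilibrium whenever $C$ is positive definite or $X_0^TX_0=I_k$. Its companion [10, Theorem 5.1] identifies the initial values attracted to the dominant eigenspace. Their proof solves a Riccati equation for $XX^T$, analyzes the singular values of $X$, and then studies ratios of exponential sums. The companion theorem takes a further block matrix computation.

Several authors have returned to the problem. Chen, Hua, and Yan [2] study rates, dependence on the initial value, and singular $C$. Kuo, Lin, and Shieh [3] and Tsuzuki and Ohki [9] allow nonsymmetric $C$. The power method argument of [9], completed by an estimate of Ohki [4], is short and is the closest to ours. However, it assumes orthonormal initial columns, a spectral gap, and a rank condition on $X_0$. For nonorthonormal columns, [9] follows the Riccati and singular value analysis of [10].

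In another direction, Yoshizawa, Helmke, and Starkov [12] obtain convergence to a single equilibrium from an analytic gradient structure. This alone gives no exponential rate. One also needs nondegeneracy of the manifolds of equilibria, which is treated in [11].

This paper proves the two theorems of [10] by one argument that covers all initial values. It never inverts a time-dependent matrix, so the singular values of $X(t)$ need not be bounded from below. Besides linear algebra, it uses only local existence, uniqueness, and continuation of bounded solutions for ordinary differential equations.

Some ingredients are borrowed. The linear equation for $e^{-Ct}X(t)$ appears in [4, Remark 1] and, in an equivalent form, in [10]. Bounding $\dot X$ through $XX^T$ and then integrating is also done in [10] and [4]. Sorting subspaces by their echelon form in an eigenbasis is classical for power iterations and Riccati flows [7], [8]; see [1] for the power flow. The simplification comes from using the relations (4)–(6) directly and joining them by the identity (12).

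Section II derives the three relations and global existence. Section III proves convergence, which completes the proof of the main theorem. Section IV describes the limit, and Section V concludes.

## II. EXISTENCE, UNIQUENESS, AND PRESERVED RELATIONS

Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $C$, with orthonormal eigenvectors $v_1,\dots,v_n$. We write $\|\cdot\|$ for the Frobenius norm, $Sp(\cdot)$ for the column space, and $St(k,n)$ for the set of $n\times k$ matrices with orthonormal columns. Constants in $O(\cdot)$ may depend on $C$ and $X_0$ but not on $t\ge0$. The hypothesis is that of [10].

**Assumption A:** Either $\lambda_n>0$ or $X_0\in St(k,n)$.

Let $r=\operatorname{rank}X_0$, and let $J$ be the orthogonal projection of $\mathbb R^k$ onto $Sp(X_0^T)$, so that $X_0J=X_0$. Fix a symmetric matrix $M$ with

$$J-X_0^TX_0=X_0^TMX_0,\qquad M\ge -I_n.\tag{2}$$

If $X_0\in St(k,n)$, take $M=0$. Otherwise, write $J=BX_0$, which is possible because the rows of $J$ lie in the row space of $X_0$, and take $M=B^TB-I_n$.

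Since (1) is polynomial, it has a unique solution on a maximal interval $[0,t_{\max})$. Put $A=X^TCX$ and $Z=e^{-Ct}X$. Then $\dot X=CX-XA$, and hence

$$\dot Z=-ZA,\qquad \frac{d}{dt}(X^TX)=2A-AX^TX-X^TXA.\tag{3}$$

**Lemma 2.1:** On $[0,t_{\max})$,

$$XJ=X,\tag{4}$$

$$z^TZ=0\quad\text{for every } z\in\mathbb R^n \text{ with } z^TX_0=0,\tag{5}$$

$$J-X^TX=Z^TMZ.\tag{6}$$

*Proof:* In each case let $D$ be the left side minus the right side, so that $D(0)=0$. By (1) and (3), the three differences satisfy, respectively,

$$\dot D=(I_n-XX^T)CD,\qquad \dot D=-DA,\qquad \dot D=-AD-DA.$$

The third equation uses $AJ=JA=A$, which follows from (4). Each equation is linear and homogeneous in $D$ with continuous coefficients, so $D\equiv0$. ∎

**Theorem 2.1:** Under Assumption A, the solution of (1) exists and is bounded on $[0,\infty)$. If $X_0\in St(k,n)$, then $X^TX\equiv J=I_k$. Otherwise,

$$J-X^TX=O(e^{-2\lambda_nt}).\tag{7}$$

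*Proof:* If $X_0\in St(k,n)$, then $M=0$ and (6) gives $X^TX=I_k$. Thus $X$ is bounded and $t_{\max}=\infty$.

Otherwise $\lambda_n>0$, and $\|Z\|\le e^{-\lambda_nt}\|X\|$. Taking the trace of (6) and using $M\ge-I_n$ gives

$$\|X\|^2\le r+\|Z\|^2\le r+e^{-2\lambda_nt}\|X\|^2 .$$

So $\|X\|^2\le r/(1-e^{-2\lambda_nt})$ for $t>0$. Being continuous at $0$, $X$ is bounded, and $t_{\max}=\infty$. Now $Z=O(e^{-\lambda_nt})$, and (6) gives (7). ∎

## III. CONVERGENCE PROPERTIES

Let $\delta$ be the smallest positive difference between two eigenvalues of $C$. If all eigenvalues coincide, let $\delta$ be any positive number. Set

$$\gamma=\begin{cases}\delta, & X_0\in St(k,n),\\ \min(\delta,2\lambda_n), & \text{otherwise.}\end{cases}\tag{8}$$

Under Assumption A, $\gamma>0$.

We first find $n-r$ eigenvectors along which the solution dies out. Call an index $i$ *dependent* if the row $v_i^TX_0$ lies in the span of the rows $v_j^TX_0$ with $j<i$. The $n$ rows span a space of dimension $r$, so exactly $n-r$ indices are dependent. For each of them, fix a relation

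$$\sum_{j\le i}c_{ij}v_j^TX_0=0,\qquad c_{ii}=1,\tag{9}$$

and keep the terms with the lowest eigenvalue:

$$w_i=\sum_{j\le i,\ \lambda_j=\lambda_i}c_{ij}v_j .\tag{10}$$

Let $N$ be the span of the $w_i$, and let $H$ be the orthogonal projection onto $N^\perp$.

**Lemma 3.1:** The projection $H$ has rank $r$ and commutes with $C$. Under Assumption A,

$$(I_n-H)X=O(e^{-\delta t}).\tag{11}$$

*Proof:* Each $w_i$ is $v_i$ plus a combination of earlier $v_j$. The $w_i$ are therefore independent, and $\dim N=n-r$. Since $Cw_i=\lambda_iw_i$ and $C$ is symmetric, both $N$ and $N^\perp$ are $C$-invariant, so $HC=CH$.

By (5), the relation (9) persists in the form $\sum_{j\le i}c_{ij}e^{-\lambda_jt}v_j^TX=0$. Multiplying by $e^{\lambda_it}$ gives

$$w_i^TX=-\sum_{j:\ \lambda_j>\lambda_i}c_{ij}\,e^{-(\lambda_j-\lambda_i)t}\,v_j^TX=O(e^{-\delta t}),$$

because $X$ is bounded. The rows of $I_n-H$ are constant combinations of the $w_i^T$, so (11) follows. ∎

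The next result contains the main theorem of [10].

**Theorem 3.1:** Under Assumption A, there is an equilibrium $\bar X$ of (1) such that

$$X(t)-\bar X=O(e^{-\gamma t}),\qquad \bar X^T\bar X=J,\qquad \bar X\bar X^T=H.$$

In particular, $\bar X\in St(k,n)$ whenever $X_0$ has rank $k$.

*Proof:* Both $H$ and $J$ are orthogonal projections of rank $r$, and $XJ=X$. Expanding the squares gives

$$\|H-XX^T\|^2=r-2\|HX\|^2+\|X^TX\|^2,$$

$$\|J-X^TX\|^2=r-2\|X\|^2+\|X^TX\|^2 .$$

Subtracting, we obtain

$$\|H-XX^T\|^2=\|J-X^TX\|^2+2\|(I_n-H)X\|^2 .\tag{12}$$

Thus $H-XX^T=O(e^{-\gamma t})$ by Theorem 2.1 and Lemma 3.1. Since $HC=CH$,

$$\dot X=(H-XX^T)CX+C(I_n-H)X=O(e^{-\gamma t}).$$

Hence $\bar X=\lim_{t\to\infty}X(t)$ exists, and

$$\bar X-X(t)=\int_t^\infty\dot X(s)\,ds=O(e^{-\gamma t}).$$

Letting $t\to\infty$ in (1) shows that $\bar X$ is an equilibrium. The two remaining equalities follow from $X^TX\to J$ and $XX^T\to H$. ∎

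## IV. CHARACTERIZATION OF LIMITING SOLUTIONS

Since $\bar X\bar X^T=H$, Theorem 3.1 already determines the limiting subspace:

$$Sp(\bar X)=N^\perp .\tag{13}$$

For instance, if the eigenvalues are distinct, then $w_i=v_i$, and $Sp(\bar X)$ is spanned by the $v_i$ whose indices are not dependent. The criterion of [10, Theorem 5.1] is a special case of (13). Write $V_r=[v_1\ \cdots\ v_r]$.

**Theorem 4.1:** Let Assumption A hold and $r\ge1$. If $r<n$, suppose that $\lambda_r>\lambda_{r+1}$. Then

$$Sp(\bar X)=Sp(V_r)\iff \operatorname{rank}(X_0^TV_r)=r .$$

*Proof:* If the rank is less than $r$, some $i\le r$ is dependent. Then $w_i$ is a nonzero vector of $Sp(V_r)$ orthogonal to $Sp(\bar X)$, so the two spaces differ.

If the rank is $r$, the dependent indices are $r+1,\dots,n$. Each $w_i$ then has eigenvalue $\lambda_i<\lambda_r$ and is orthogonal to $Sp(V_r)$. Hence $Sp(V_r)\subset N^\perp$, and both spaces have dimension $r$. ∎

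**Corollary 4.1:** Let $C$ be positive definite, $k<n$, and $\lambda_k>\lambda_{k+1}$. For almost all $X_0$, the columns of $X(t)$ converge exponentially to an orthonormal basis of $Sp(V_k)$.

*Proof:* The polynomial $\det(X_0^TV_k)$ equals $1$ at $X_0=V_k$, so its zero set has measure zero. Outside that set, Theorems 3.1 and 4.1 apply with $r=k$. ∎

Two examples illustrate the limit and the rate.

**Example 1:** Let $C=\operatorname{diag}(3,2,2,1)$, let the $v_i$ be the standard basis, and take

$$X_0=\begin{bmatrix}1&0\\1&1\\1&2\\0&1\end{bmatrix}.$$

Here $r=2$ and $\lambda_2=\lambda_3$, so Theorem 4.1 does not apply. The dependent indices are $3$ and $4$, with

$$(v_3-2v_2+v_1)^TX_0=0,\qquad (v_4-v_2+v_1)^TX_0=0.$$

Thus $w_3=v_3-2v_2$ and $w_4=v_4$. By (13), $Sp(\bar X)$ is spanned by $v_1$ and $v_2+2v_3$.

**Example 2:** Let $C$ be positive definite and not a multiple of $I_n$, and choose $i$ with $\lambda_i-\lambda_{i+1}=\delta$. For $k=1$, substitution shows that

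$$\frac{v_n}{\sqrt{1+e^{-2\lambda_nt}}}\qquad\text{and}\qquad\frac{v_i+e^{-\delta t}v_{i+1}}{\sqrt{1+e^{-2\delta t}}}$$

solve (1). They converge with exponents exactly $2\lambda_n$ and $\delta$. Appending zero columns gives such solutions for every $k$. Therefore no exponent larger than $\min(\delta,2\lambda_n)$ holds for all initial values.

## V. CONCLUSIONS

The convergence theory of [10] has been reduced to three steps.

1) The quadratic relation (6) gives global existence, boundedness, and the limit of $X^TX$.
2) The linear relations (5) give $n-r$ eigenvectors along which $X$ decays exponentially.
3) The identity (12) combines these facts into exponential decay of $\dot X$.

Repeated eigenvalues, deficient rank, and convergence to unstable equilibria need no separate treatment. The limiting subspace is found by Gaussian elimination on $X_0$ in an eigenbasis of $C$.
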